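# Picky but Uninformed Customers: A Cube-Root Law for the Regret of Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret customers can cause in online multi-objective reinforcement learning when they know no more about the environment than the agent does. The customers compute their preferences from past episodes, by a rule that the agent knows in advance. For $S$ states, $A$ actions, horizon $H$, $d\le S$ objectives and $K$ episodes, we construct such a rule that forces regret
$$\Omega\Big(\sqrt{\min\{d,(dS)^{1/3}\}\cdot H^2SAK}\Big)$$
once $H$ and $K$ are polynomially large. The bound holds on average over a known prior with independent transition rows. It is tight for this class of priors, because posterior sampling attains it up to logarithmic factors. In this setting, the regret bound of Wu, Braverman and Yang (2021) therefore cannot be improved when $d\le\sqrt S$, and it improves polynomially beyond that point. We also show that customers who know the transitions force the full factor $d$.

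## 1 Introduction

In multi-objective reinforcement learning (MORL), one agent serves many customers in one unknown environment, and each customer weighs the objectives differently. Wu et al. (2021) let an adversary choose these weights before every episode. They gave an algorithm with regret $\widetilde O(\sqrt{\min\{d,S\}H^2SAK})$ against the best policy for each customer. The factor $\min\{d,S\}$ pays for preferences that are correlated with the agent's estimation errors.

To aim at those errors, the adversary in their lower bound reads the true transition kernel. A real customer cannot do so. A passenger of a self-driving taxi may study every earlier ride, but has no better model of the traffic than the taxi has. One might hope that such a passenger is harmless, since the agent can repeat any calculation that she makes. We show that this hope fails, and we measure by how much.

**Setting (i): Uninformed Customers.** Each preference is a function of the public history. The agent knows this function and the prior from which the kernel was drawn.

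**Contribution (i).** Our main result is a regret lower bound $\Omega(\sqrt{\rho H^2SAK})$, where
$$\rho:=\min\{d,(dS)^{1/3}\}.$$
The hard prior has independent rows. We prove a matching upper bound, up to logarithms, for every prior with independent rows. Thus the cost of adaptive preferences changes its exponent at $d=\sqrt S$.

**Setting (ii): Informed Customers.** Preferences may also depend on the true kernel. They then leak information about it, and a lower bound has to account for this leak.

**Contribution (ii).** We prove the lower bound $\Omega(\sqrt{dH^2SAK})$, again with independent rows. For such priors, knowing the kernel gains the customers at most logarithmic factors when $d\le\sqrt S$. At $d=S$, it raises the regret from $HS^{5/6}\sqrt{AK}$ to $HS\sqrt{AK}$.

**Paper Layout.** Section 2 fixes the model. Sections 3 and 4 treat the two settings, Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendices.

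## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $x_1$ and an unknown stationary kernel $P$. We call a state-action pair $z=(x,a)$ a *row*. Its next-state distribution is $P(z)$, and $pf$ denotes $\sum_yp(y)f(y)$.

The vector rewards $\mathbf r_h(z)\in\mathbb R^d$ and the preference set $\mathcal W\subset\mathbb R^d$ are known. We assume $d\le S$ and
$$\langle w,\mathbf r_h(z)\rangle\in[0,1]\qquad\text{for all }w\in\mathcal W,\ h,\ z.\tag{1}$$
The upper bound of Wu et al. (2021) covers this normalization, since its proof uses the preferences only through a net (see their Remark 2).

Write $V^\pi_h(\cdot;w)$ and $V_h^*(\cdot;w)$ for the value of a policy $\pi$ and the optimal value under the reward (1). In episode $k$, the agent receives $w^k$, runs a policy $\pi^k$ and observes the trajectory. Its regret is
$$\mathrm{regret}(K):=\sum_{k=1}^K V_1^*(x_1;w^k)-V_1^{\pi^k}(x_1;w^k).$$
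A prior on $P$ is *row-independent* if the distributions $P(z)$ are independent. Expected regret includes the draw of $P$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3 Uninformed Customers

**Problem Setups.** A *customer rule* produces $w^k$ in each episode. It is *uninformed* if it uses only earlier preferences, policies and trajectories, together with randomness independent of $P$. The agent may be designed for the given rule and prior.

**Connections to Minimax Regret.** A lower bound in this setting gives a single customer rule such that every agent fails on some kernel. This implies the usual minimax lower bound, in which the adversary may depend on both the agent and the kernel.

### 3.1 A Sample-Efficient Online Algorithm

The matching algorithm is posterior sampling (Strens, 2000; Osband et al., 2013).

> **Algorithm 1.** In each episode $k$:
> 1. Receive $w^k$.
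> 2. Draw a kernel $P^k$ from the posterior.
> 3. Run a policy $\pi^k$ that is optimal for $P^k$ and $w^k$.

### 3.2 Theoretical Analysis

In the theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1 (A regret bound for posterior sampling).** *Let $K\ge(2HSA)^C$. For every row-independent prior and every uninformed rule, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{regret}(K)]\le C\sqrt{\rho H^2SAK}\,\log^2K.$$

**Theorem 2 (A regret lower bound for uninformed customers).** *Let $A\ge2$, $\rho\ge C\log(SA)$, $H\ge C(d/\rho+\log S)$ and $K\ge(HSA)^C$. There are rewards, a row-independent prior and a deterministic uninformed rule such that every agent satisfies*
$$\mathbb E[\mathrm{regret}(K)]\ge c\sqrt{\rho H^2SAK}.$$

**Remark 1.** For $d\le\sqrt S$ we have $\rho=d$, and a logarithmic horizon suffices. Theorem 2 then matches the bound of Wu et al. (2021), which needs no prior. For all $d\le S$ we have $d/\rho\le S^{1/3}$.

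**Remark 2.** Our instances use $w\in\{0,1\}^d$ and nonnegative reward vectors of $\ell_1$-norm at most one. Turning each preference into its own objective gives the same lower bound for simplex preferences with $2^d$ objectives.

**Proof Sketch of Theorem 1.** Regret above the single-objective rate requires a row whose posterior has a far tail along the current value function. By independence, one preference can aim at only a few such rows. If their tails are light, the sampled kernel rarely lands in one. If a tail is heavy, a few more samples move the posterior mean substantially, and this cannot happen often.

**Proof Sketch of Theorem 2.** Each row hides $J$ words of $b$ bits, drawn from public codebooks with Zipf weights. These weights put about equal mass on every scale of codebook size. As a result, throughout the learning process, some word is often just becoming plausible. It is correct with probability about $J/b$.

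The customers offer about $b/J$ rows at once, each paired with its plausible word. With constant probability exactly one word is correct, and neither the customers nor the agent can tell which. The agent pays for the search. By the time it finishes, new words have become plausible.

Storing the words takes about $bJ\le S$ states, and describing an offer takes about $b^2/J\le d$ objectives. Multiplying these constraints gives $b^3\lesssim dS$. The regret is of order $\sqrt{bH^2SAK}$.

## 4 Informed Customers

**Problem Setups.** An *informed* rule may also read $P$. The agent still knows the rule and the prior.

**Theorem 3 (A regret lower bound for informed customers).** *Let $A\ge2$, $d\ge C\log(SA)$, $H\ge C\log S$ and $K\ge dSA$. There are rewards, a row-independent prior and an informed rule such that every agent satisfies*
$$\mathbb E[\mathrm{regret}(K)]\ge c\sqrt{dH^2SAK}.$$

**Remark 3.** Wu et al. (2021, Theorem 2) state this rate. Their proof treats the agent and the adversary together as an exploration algorithm. Since that adversary reads $P$, their exploration lower bound does not apply to the pair. Wang (2026) also points out a scaling problem in their hard instance. We give a direct proof under (1). Together with Theorem 1, it separates the two kinds of customers.

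## 5 Related Works

**MORL and Reward-Free Exploration.** Jin et al. (2020) and Ridel and Cohen (2026) prove lower bounds for serving all rewards from one dataset. Chen and Zhang (2026) treat finite lists of rewards. Wang (2026) shows that, with a generative model, simplex preferences cost only a logarithm of the number of objectives. In these problems the learner fails if a bad reward exists. In ours, a bad reward must be found from the data, and a new one must be found each time the agent adapts.

**Adaptive Data Analysis.** The closest earlier idea is due to Elder (2016). He gave the analyst and the curator a common prior, and used error-correcting codes to produce posteriors with distant modes at a given sample size. Nissim et al. (2023) study another model in which the analyst does not know the distribution. We borrow Elder's use of codes. The new issues here are that the sample keeps growing and that the agent chooses where to sample.

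**Posterior Sampling.** Osband et al. (2013) prove a Bayesian regret bound, linear in $S$, for arbitrary priors. Osband and Van Roy (2017) obtain $\sqrt S$ for independent Dirichlet priors. Theorem 2 rules out an extension of the latter rate to adaptive preferences and all row-independent priors.

**Techniques.** Our word scores are the information densities of random coding (Shannon, 1957). Charging uncertainty to the motion of a posterior mean is familiar from stochastic localization (Eldan, 2013). Trees of unknown rows are standard in lower bounds (Jin et al., 2020). Chen (2026) also uses the clock to give the same successor states several meanings.

## 6 Conclusion

For row-independent priors, uninformed customers cost a factor $\min\{d,(dS)^{1/3}\}$ inside the square root, and informed customers cost a factor $d$. We have not settled correlated priors when $d>\sqrt S$. There, the factor for uninformed customers lies between these two values. We also make no claim of computational efficiency, as the codebooks in Theorem 2 have exponential size.

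## A Proof of Theorem 1

**Notations.** Let $\iota=\log K$, and let $\mathrm{poly}$ denote a fixed power of $2HSA$. The exponent in the condition on $K$ is chosen last.

Give each row $z$ an i.i.d. *stream* of draws from $P(z)$, which its visits read in order. Let $\nu_{z,t}$ be the posterior of $P(z)$ given the first $t$ entries. Let $N^k(z)$ be the number of visits before episode $k$, and let $z_h^k$ be the row visited at step $h$ of that episode. The history $\mathcal H^k$ includes $w^k$.

Since the rule is uninformed, the likelihood of $\mathcal H^k$ depends on $P$ only through the observed transitions. So the posterior is $\prod_z\nu_{z,N^k(z)}$.

### A.1 Good Events and Useful Lemmas

Set $n_0=\lceil K^{1/3}\rceil$ and $\eta=K^{-1/7}$. Let $\mathcal G$ consist of the first $n_0$ entries of every stream, and let $\bar P$ be their empirical kernel. Call $z$ *mature* in episode $k$ if $N^k(z)\ge2n_0$. Given $(\mathcal G,\mathcal H^k)$, for a mature row, $P(z)$ and $P^k(z)$ are independent draws from $\nu_{z,N^k(z)}$.

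Define $\mathcal K_z=\{p:\|p-\bar P(z)\|_\infty\le\eta\}$ and
$$\|f\|_z^2=\min_{c\in\mathbb R}\sum_y(\bar P(y|z)+\eta)(f(y)-c)^2,\qquad \|u\|_{z*}^2=\sum_y\frac{u(y)^2}{\bar P(y|z)+\eta}.$$
Hoeffding's inequality gives $\Pr[P(z)\notin\mathcal K_z]\le K^{-20}$. For distributions $p,p'$ we have $|(p-p')f|\le\|p-p'\|_{z*}\|f\|_z$. Also $\max f-\min f\le2\eta^{-1/2}\|f\|_z$. For $p\in\mathcal K_z$,
$$\mathrm{Var}_p(f)\le\|f\|_z^2\le\mathrm{Var}_p(f)+8\eta S\|f\|_\infty^2.\tag{2}$$
Let $\tilde p$ be the empirical law of $n$ fresh draws from $p\in\mathcal K_z$. If $\|f\|_z\le1$ and $0<\xi\le\sqrt\eta$, Bernstein's inequality gives
$$\Pr[|(\tilde p-p)f|>\xi]\le2e^{-n\xi^2/4}.\tag{3}$$

Let $\mathcal C_k$ be the event that $P(z)\in\mathcal K_z$ for all $z$, and that all mature rows satisfy
$$P^k(z)\in\mathcal K_z,\qquad\|P^k(z)-P(z)\|_{z*}^2\le C_0S\iota/N^k(z).\tag{4}$$
For a large constant $C_0$, we have $\Pr[\mathcal C_k^c]\le K^{-2}$. To see this, apply (3) to $f=\mathbf 1_y/\sqrt{\bar P(y|z)+\eta}$ and entries $n_0+1,\dots,t$, for all $y$, $z$ and $2n_0\le t\le KH$. This places each mature $P(z)$ in a ball determined by $\mathcal H^k$, of squared radius $O(S\iota/N^k(z))$. The sample $P^k(z)$ lies in that ball and in $\mathcal K_z$ with the same probability as $P(z)$.

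Call step $(k,h)$ *regular* if $\mathcal C_k$ holds and $z_1^k,\dots,z_h^k$ are mature. The expected number of other steps is at most $H(2n_0SA+1)$. A mature count at most doubles in an episode, so
$$\sum_{\rm reg}1/N^k(z_h^k)\lesssim SA\iota.\tag{5}$$

The rewards (1) lie in the unit ball of a $d$-dimensional space under the supremum norm. Fix a $1/K$-net of at most $(3K)^d$ preferences, and let $\bar w^k$ approximate $w^k$. Let $\bar V_h(\cdot;w)$ be the optimal value under $\bar P$. Put
$$\bar V^k_h=\bar V_h(\cdot;\bar w^k),\qquad\sigma_{k,h}=\|\bar V^k_{h+1}\|_{z_h^k}.$$

**Lemma 1 (Regret decomposition).** *If the events $\mathcal B_k$ are determined by $(P,\mathcal G,\mathcal H^k,P^k)$, then*
$$\mathbb E\sum_{\rm reg}\mathbf 1_{\mathcal B_k}\sigma_{k,h}^2\lesssim H^2\sum_k\Pr[\mathcal B_k].\tag{6}$$
*Moreover,*
$$\mathbb E[\mathrm{regret}(K)]\le\mathbb E\sum_{\rm reg}\big|(P^k-P)(z_h^k)\bar V^k_{h+1}\big|+\sqrt K.\tag{7}$$

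*Proof.* We omit $w^k$ from true values. On $\mathcal C_k$,
$$\|\bar V^k_h-V^*_h\|_\infty\le H^2S\eta+H/K.\tag{8}$$
By (2), a regular step therefore has $\sigma_{k,h}^2\lesssim\mathrm{Var}_{P(z_h^k)}(V^*_{h+1})+1$. For any policy, $V_h^*(x_h)\ge P(z_h)V_{h+1}^*$, and telescoping gives
$$\mathbb E\sum_h\mathrm{Var}_{P(z_h)}(V^*_{h+1})\le\mathbb E\sum_h\big[V_h^*(x_h)^2-(P(z_h)V^*_{h+1})^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*(x_h)-P(z_h)V^*_{h+1}\big]\le2H^2.$$
Given $(P,\mathcal G,\mathcal H^k,P^k)$, the episode follows $P$ until it meets an immature row. This proves (6).

Let $V^k$ be the optimal value for $(P^k,w^k)$. Since $P^k$ and $P$ have the same law given $\mathcal H^k$,
$$\mathbb E[\mathrm{regret}(K)]=\mathbb E\sum_k(V_1^k-V_1^{\pi^k})(x_1)=\mathbb E\sum_{k,h}(P^k-P)(z_h^k)V^k_{h+1}.\tag{9}$$
By (4) and (5), $\mathbb E\sum_{k,h}\|(P^k-P)(z_h^k)\|_1\le\mathrm{poly}\cdot\iota\sqrt K$. A bound of the same form follows for the expected regret. By the simulation lemma, it also holds for $\mathbb E\sum_{k,h}|V_h^k-V_h^{\pi^k}|(x_h^k)$.

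The conditional mean of $(V_h^*-V_h^{\pi^k})(x_h^k)$ is at most the regret of episode $k$. Combining these facts with (2) and (8) gives
$$\mathbb E\sum_{\rm reg}\|V^k_{h+1}-\bar V^k_{h+1}\|_{z_h^k}^2\le\mathrm{poly}\cdot K^{6/7}.$$
By (4), (5) and Cauchy–Schwarz, replacing $V^k$ by $\bar V^k$ on the regular steps of (9) costs $\mathrm{poly}\cdot\iota K^{3/7}$. The other steps cost $\mathrm{poly}\cdot K^{1/3}$. This proves (7). ∎

Let $\beta_0=C_1\rho\iota$ for a large constant $C_1$, and fix a level $\beta\in[\beta_0,C_0S\iota]$. For $2n_0\le t\le KH$ and a set $F$ of at most $H$ functions, define
$$\alpha_{z,t}(F)=(\nu_{z,t}\otimes\nu_{z,t})\Big\{(p,p')\in\mathcal K_z^2:\ \exists f\in F,\ |(p-p')f|>\sqrt{\beta/t}\,\|f\|_z\Big\}.$$
Let $F_w=\{\bar V_{h+1}(\cdot;w)\}_{h\le H}$ and $p_0=\rho/d$.

- Row $z$ is *suspect for $w$* if $\alpha_{z,t}(F_w)\ge K^{-3}$ for some $t$.
- Row $z$ is *unstable at count $t$* if $\alpha_{z,t}(F)>p_0$ for some $F$.

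**Lemma 2 (Few suspects).** *With probability at least $1-K^{-3}$, every $w$ in the net has $O(d\iota/\beta)$ suspect rows.*

*Proof.* Condition on $\mathcal G$. Then $F_w$ is fixed, and the rows with their remaining streams are independent. Let $\tilde p$ be the empirical law of entries $n_0+1,\dots,t$. If a pair is counted by $\alpha_{z,t}(F_w)$, one of its members differs from $\tilde p$ by more than half the threshold. So (3) gives
$$\mathbb E[\alpha_{z,t}(F_w)\mid\mathcal G]\le4He^{-\beta/32}.$$
By Markov's inequality and a union bound over $t$, a row is suspect with probability at most $4H^2K^4e^{-\beta/32}\le e^{-\beta/64}/(SA)$. By independence, there are $m$ or more suspects with probability at most $e^{-m\beta/64}$. Take $m=\lceil C'd\iota/\beta\rceil$ for a large constant $C'$ and sum over the net. At most $m-1<C'd\iota/\beta$ suspects remain. ∎

**Lemma 3 (Instability is brief).**
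$$\mathbb E\sum_{\rm reg}\frac{\mathbf 1\{z_h^k\text{ is unstable at }N^k(z_h^k)\}}{N^k(z_h^k)}\lesssim SA\cdot\frac{S\iota^2}{p_0\beta^2}.$$

*Proof.* Fix $z$ and a dyadic range $[N,2N)$ of counts with $N\ge2n_0$. Work in the filtration $(\mathcal F_t)$ of this row's stream. The means $m_t$ of $\nu_{z,t}$ form a martingale, and $\|\cdot\|_{z*}$ is determined by $\mathcal F_{n_0}$. The posterior mean has no larger squared error than the empirical law of entries $n_0+1,\dots,N$. Hence
$$\sum_{t\ge N}\mathbb E\|m_{t+1}-m_t\|_{z*}^2\le\mathbb E\|P(z)-m_N\|_{z*}^2\le\frac2N\,\mathbb E\sum_y\frac{P(y|z)}{\bar P(y|z)+\eta}\le\frac{4S}N.\tag{10}$$

Set $\xi=\sqrt{\beta/(2N)}$. Cut the range into blocks of length $\ell=\lceil C''N\iota/\beta\rceil\ge H$, with $C''$ a large constant. Fix a block, and let $\mathcal U$ be the event that it contains an unstable count. On $\mathcal U$, let $t$ be the first such count, which is a stopping time. Choose a witness $F$, scaled so that $\|f\|_z=1$ for $f\in F$. Then
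$$\Pr\Big[\max_{f\in F}|(P(z)-m_t)f|>\xi/2\ \Big|\ \mathcal F_t\Big]\ge p_0/2.$$

Let $\tilde p$ be the empirical law of the next $\ell$ entries, and put $Y=\max_{f\in F}|(P(z)-\tilde p)f|\le2\eta^{-1/2}$. By (3), $\Pr[\mathcal U,\,Y>\xi/16]\le2K^{-20}$. By Jensen's inequality,
$$\max_{f\in F}|(m_{t+\ell}-\tilde p)f|\le\xi/16+2\eta^{-1/2}\Pr[Y>\xi/16\mid\mathcal F_{t+\ell}].$$
By Markov's inequality, the probability that $\mathcal U$ holds and the right side exceeds $\xi/8$ is at most $K^{-10}$. The triangle inequality now gives
$$\Pr\big[\mathcal U,\ \|m_{t+\ell}-m_t\|_{z*}\ge\xi/4\big]\ge\tfrac{p_0}2\Pr[\mathcal U]-2K^{-10}.$$

Each martingale increment belongs to at most two of the intervals $[t,t+\ell)$. By (10), the expected number of blocks with an unstable count is therefore $O(S/(p_0\beta))$. Episodes whose starting count lies in a given block make at most $\ell+H\le2\ell$ visits to $z$, each of weight at most $1/N$. So the range contributes $O(S\iota/(p_0\beta^2))$. Sum over the $O(\iota)$ ranges and the $SA$ rows. ∎

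### A.2 Completing the Proof

Write each summand of (7) as $\sigma_{k,h}\sqrt{D_{k,h}/N^k(z_h^k)}$. By (4), $D_{k,h}\le C_0S\iota$. Hence
$$\sqrt{D_{k,h}}\le\sqrt{\beta_0}+\sum_\beta\sqrt{2\beta}\,\mathbf 1\{D_{k,h}>\beta\},$$
where $\beta$ runs over the $O(\iota)$ values $2^i\beta_0\le C_0S\iota$. By (5), (6) and Cauchy–Schwarz, the first term contributes $O(\iota\sqrt{\rho H^2SAK})$. At each level we split the steps into two kinds.

*Unstable rows.* If $\rho=d$, then $p_0=1$ and there are none. Otherwise $\rho^3=dS$. By (6) and Lemma 3, these steps contribute at most a constant times
$$\sqrt{\beta\cdot H^2K\cdot\frac{S^2A\iota^2}{p_0\beta^2}}=\sqrt{\frac{dS\iota^2}{\rho\beta}H^2SAK}\lesssim\sqrt{\rho\iota H^2SAK}.$$

*Stable rows.* Let $\mathcal B_k$ be the event that, for some mature row that is not unstable, $(P(z),P^k(z))$ is counted by $\alpha_{z,N^k(z)}(F_{\bar w^k})$. Given $(\mathcal G,\mathcal H^k)$, its probability is at most the sum of these values of $\alpha$. Each suspect adds at most $p_0$, and every other row adds at most $K^{-3}$. Lemma 2 gives $\Pr[\mathcal B_k]\lesssim\rho\iota/\beta$. By (5) and (6), these steps contribute at most a constant times
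$$\sqrt{\beta\cdot H^2K\frac{\rho\iota}\beta\cdot SA\iota}=\iota\sqrt{\rho H^2SAK}.$$
Summing over the levels proves Theorem 1. ∎

## B Proof of Theorem 2

**Parameters.** Let $b=\lfloor c_0\rho\rfloor$ for a small absolute constant $c_0$. The constant $C$ in the theorem is chosen after $c_0$. Let $J\ge1$ be the least power of two with $J\ge b^2/d$. Set
$$U=\lfloor e^{b/16}\rfloor,\qquad\zeta=\sum_{u=1}^U\frac1u,\qquad q=\frac J\zeta,\qquad G=\Big\lfloor\frac1{4q}\Big\rfloor,\qquad T=\Big\lfloor\frac b{100}\Big\rfloor.$$
Then $8J/b\le q\le16J/b$. Since $J\le\max\{1,2c_0b\}$, we may take $q$ below any given absolute constant. Also
$$bJ\le S/8,\qquad bG\le d/32.\tag{11}$$
Choose $D$ with $S/8<2^D\le S/4$, and set
$$M=2^DA,\qquad D'=D+\lceil\log_2A\rceil\le b,\qquad W=\Big\lfloor\frac K{4MT}\Big\rfloor,\qquad\tau=W^{-1/2}.$$
The condition on $K$ makes $KJ^4\tau^4$, $J^3\tau^2$, $D'H\tau$ and $D'J^2HK\tau^3$ as small as needed.

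### B.1 Basic Hard Instance

We first describe one row. Its outcomes are $y=(\epsilon,i,l)\in\{\pm1\}\times[b]\times[J]$. Let $\chi_1,\dots,\chi_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix. For a *word* $s\in\{\pm1\}^b$, define
$$\phi_{j,s}(y)=\epsilon\,s_i\,\chi_j(l).$$
A tuple of words $\theta=(s^1,\dots,s^J)$ determines the distribution
$$p_\theta(y)=\frac1{2bJZ_\theta}\prod_{j=1}^J\big(1+\tau\phi_{j,s^j}(y)\big),$$
where $Z_\theta$ normalizes it.

Expand the product and average over $(\epsilon,l)$ for fixed $i$. Terms of odd degree vanish by symmetry, and terms of degree two vanish by orthogonality. So the average is $1+O(J^4\tau^4)$. After multiplication by $\epsilon\chi_j(l)$, the average is $\tau s_i^j+O(J^3\tau^3)$. Consequently,
$$Z_\theta^m\in[\tfrac12,2]\ \text{ for }m\le K,\qquad\Big|p_\theta(\phi_{j,s}\mathbf 1_i)-\frac{\tau s_is_i^j}b\Big|\le\frac\tau{100b},\tag{12}$$
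where $\mathbf 1_i$ indicates that the middle coordinate is $i$. In particular,
$$\big|p_\theta\phi_{j,s}-\tau\langle s,s^j\rangle/b\big|\le\tau/100.\tag{13}$$

**The prior.** Draw a public *codebook* of independent uniform words $s(j,u)$, one for each *label* $(j,u)\in[J]\times[U]$. Independently for each $j$, draw $u_j^*$ with
$$\Pr[u_j^*=0]=\tfrac12,\qquad\Pr[u_j^*=u]=\frac1{2\zeta u}\quad(1\le u\le U).$$
If $u_j^*\ge1$, set $s^j=s(j,u_j^*)$ and call the label $(j,u_j^*)$ *true*. Otherwise let $s^j$ be a fresh secret uniform word.

Probabilities below include the draw of the codebook. Under this law, $\theta$ is uniform and independent of $(u_j^*)_j$. Given both, the words of the false labels are independent and uniform.

**The candidate.** Let $Y_1,Y_2,\dots$ be the row's stream. Define
$$\Lambda_{j,t}(s)=\prod_{n\le tW}\big(1+\tau\phi_{j,s}(Y_n)\big),\qquad R_{j,t}(s)=\frac{\Lambda_{j,t}(s)}{2^{-b}\sum_{s'}\Lambda_{j,t}(s')}.$$
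The *score* of label $(j,u)$ at time $t$ is $R_{j,t}(s(j,u))/u$. A label is *eligible* if its score lies in $[8J,16J]$. The *candidate* at time $t$ is $(j,s(j,u))$ for the first eligible label. If no label is eligible, it is $(1,\mathbf 1)$. It depends only on the codebook and the first $tW$ outcomes.

**Lemma 4 (Information in the stream).** *There is an absolute constant $C_2$ such that, for all $\theta$, $j$ and $T\le t<2T$, with probability at least $1/5$,*
$$16J\le R_{j,t}(s^j)\le U\qquad\text{and}\qquad R_{j,t+1}(s^j)\le C_2R_{j,t}(s^j).$$

*Proof.* Put $\lambda=\frac12\log\frac{1+\tau}{1-\tau}\in[\tau,1.01\tau]$, so that $1+\tau\phi=\sqrt{1-\tau^2}\,e^{\lambda\phi}$ for $\phi=\pm1$. With $X_i=\sum_{n\le tW}(\phi_{j,s^j}\mathbf 1_i)(Y_n)$,
$$\log R_{j,t}(s^j)=\sum_i\big(\lambda X_i-\log\cosh\lambda X_i\big).$$
By (13), $\lambda\sum_iX_i$ has mean in $[0.99t,1.03t]$ and variance at most $1.03t$. As $t$ is large, it lies in $[0.9t,1.1t]$ with probability at least $0.99$. By (12) and $t\le b/50$,
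$$\mathbb E\sum_i\log\cosh\lambda X_i\le\frac{\lambda^2}2\sum_i\mathbb EX_i^2\le0.511\,(t+1.03\,t^2/b)\le0.53t.$$
This nonnegative sum is at most $0.8t$ with probability at least $0.33$. So $\log R_{j,t}(s^j)\in[0.1t,1.1t]$ with probability at least $0.32$. For large $b$, this interval lies inside $[\log(16J),\log U]$.

Next let $\tilde\nu(s)\propto\Lambda_{j,t}(s)$. By Jensen's inequality,
$$\frac{R_{j,t+1}(s^j)}{R_{j,t}(s^j)}\le\mathbb E_{s\sim\tilde\nu}\prod_{tW<n\le(t+1)W}e^{\lambda(\phi_{j,s^j}-\phi_{j,s})(Y_n)}.$$
By (13), each factor has mean at most $1+2.02\lambda\tau+4\lambda^2\le1+7\tau^2$. So the ratio has mean at most $e^7$. Take $C_2=100e^7$ and apply Markov's inequality. ∎

**Lemma 5 (A plausible word at every time).** *Fix $T\le t<2T$, and let $(j,s)$ be the candidate. Let $\mathcal O$ be the event $\langle s,s^j\rangle>b/2$. There are an absolute constant $C_3\ge1$ and an event $\mathcal E\subset\{s=s^j\}$ such that*

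1. *$\Pr[\mathcal O]\le2q$;*
2. *$\Pr[\mathcal E]\ge q/60$;*
3. *$\Pr[\mathcal E\mid\text{codebook},Y_1,\dots,Y_{(t+1)W}]\le C_3q$.*

*Proof.* Condition on $\theta$ and the stream. For each $j$, put $x=R_{j,t}(s^j)/(16J)$. Component $j$ has an eligible true label with probability
$$\sum_{x\le u\le2x,\ u\le U}\frac1{2\zeta u}.$$
This is always at most $1/\zeta$. On the event of Lemma 4 it is at least $1/(8\zeta)$. These events are conditionally independent over $j$.

Now condition also on $(u_j^*)_j$. The function $R_{j,t}$ has mean one under a uniform word. So the expected number of eligible false labels is at most
$$\sum_j\mathbb E_s\,\#\{u\ge1:u\le R_{j,t}(s)/(8J)\}\le1/8.$$

For claim 1, some true label is eligible with probability at most $q$. By Hoeffding's inequality, a false word or the default word has overlap above $b/2$ with the corresponding $s^j$ with probability at most $e^{-b/8}$. Thus $\Pr[\mathcal O]\le q+(JU+1)e^{-b/8}\le2q$.

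Let $\mathcal E$ be the event that the candidate comes from a true label whose score at time $t+1$ is at most $16C_2J$. For each $j$, consider the event that Lemma 4's conclusion holds and that $(j,u_j^*)$ is the only eligible label. It has probability at least $\frac15\cdot\frac1{8\zeta}\cdot(1-q-\frac18)$. These events are disjoint and imply $\mathcal E$, which proves claim 2.

For claim 3, fix the codebook. By (12), the likelihood of $\theta$ is proportional to $\prod_j\Lambda_{j,t+1}(s^j)$ up to a factor in $[\frac12,2]$. The prior is a product over $j$, and the prior of $s^j$ dominates half the uniform law. Bayes' rule therefore gives
$$\Pr[u_j^*=u\mid\text{codebook},Y_1,\dots,Y_{(t+1)W}]\le\frac{4R_{j,t+1}(s(j,u))}{\zeta u}.$$
The candidate's label and its new score are determined by the conditioning. So claim 3 holds with $C_3=64C_2$. ∎

### B.2 Hard Instance in Full Version

**Transitions.**

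- At $x_1$, action 1 waits. Every other action enters a binary tree of depth $D$. If the agent leaves $x_1$ at step $g$, we say that it uses *slot* $g$.
- In the tree, action 1 goes left and the others go right. The $M$ leaf-action pairs are the *arms*. Each arm has an address of $D'$ bits, made of its path and its action.
- Each arm is an independent copy of the basic instance, with its own codebook. All arms share the same outcome states.
- At outcome $(\epsilon,i,l)$, the action chooses a sign $\omega$. The next state is $(i,\omega,0)$ or $(b+l,\omega\epsilon,0)$, each with probability $1/2$.
- These last states belong to the *registers* $[b+J]\times\{\pm1\}\times\mathbb Z_G$. Every action takes $(n,\omega,\gamma)$ to $(n,\omega,\gamma+1)$.

By (11), there are at most $1+S/2+2bJ+2(b+J)G\le S$ states. Only the arms have unknown rows, so the prior is row-independent for each choice of codebooks.

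An agent using slot $g$ enters the registers at step $g+D+3$. So at step $h$, the register state determines the slot through $g\equiv h-\gamma-D-3\pmod G$. The horizon condition gives $G+D+3\le H/2$.

**Rewards.** A preference is a *menu*. Each slot $g\in[G]$ is either empty or lists an arm together with a pair $(j,s)$. It stores the arm's address and the string $(s,\chi_j)\in\{\pm1\}^{b+J}$. Each stored bit uses two indicator coordinates of $w$, and both are zero in an empty slot. This takes $2G(D'+b+J)\le d$ coordinates.

- At an internal tree node, the depth and the step determine the slot $g$. If $g\in[G]$, the reward is 1 when the move matches the stored address bit.
- At a leaf, again for $g\in[G]$, the reward is the fraction of the action's bits that match the stored address.
- At register $(n,\omega,\gamma)$ and step $h>H/2$, the reward is 1 when the $n$-th sign stored in the corresponding slot equals $\omega$.

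All other rewards are zero. Each reward is zero, a coordinate of $w$, or an average of coordinates, so (1) holds.

Let $H'=\lceil H/2\rceil$. At outcome $y$, the agent can match both stored signs if $\phi_{j,s}(y)=1$, and exactly one otherwise. So pulling a listed arm in its own slot, and then acting optimally, has value
$$D+1+\frac{H'}4\big(3+p_\theta\phi_{j,s}\big).\tag{14}$$
Call such a pull *counted*, and call every other episode a *stray*. A stray earns at most $D+1-1/D'$ in the tree. By (13) and the smallness of $D'H\tau$, its regret is at least $1/(2D')$ whenever the menu is nonempty.

**The customer rule.** Let $L=\lfloor1/(2000C_3q)\rfloor$. Since $q$ is small, $2\le L<G$ and $L\gtrsim G$. Form $\lfloor M/G\rfloor$ disjoint groups of $G$ arms. Treat the groups in turn, and for each one repeat the following for $t=T,\dots,2T-1$.

1. *Top-up.* List each arm of the group alone, with the pair $(1,\mathbf 1)$, until it has $tW$ counted pulls.
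2. *Trial.* List all $G$ arms, each with its candidate at time $t$, computed from its counted pulls. Remove an arm when it reaches $(t+1)W$ counted pulls. End the trial after $LW$ counted pulls.

Afterwards, repeat a fixed nonempty menu. The rule is deterministic and reads only past trajectories. At most $L$ arms are removed in a trial, so the menu is never empty. The whole schedule uses at most $2MTW\le K/2$ counted pulls.

### B.3 Regret Lower Bound

For each choice of codebooks, take an agent with the least expected regret. We may take it to be deterministic. It suffices to bound the regret averaged over codebooks, since some fixed codebooks are then hard for every agent.

If this average exceeds $H\tau K$, we are done. Otherwise the expected number of strays is at most $2D'H\tau K$. Extend the agent beyond episode $K$ so that it never strays again. By Markov's inequality, the schedule ends by episode $K$ except with probability $4D'H\tau$.

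**Removing the information in strays.** Let counted pulls read the arms' streams, and let stray pulls use separate draws. Consider an *ideal* process in which stray pulls return uniform outcomes. The KL divergence from $p_\theta$ to the uniform law is $O(J^2\tau^2)$. By the chain rule, the divergence from the real process to the ideal one is $O(D'J^2HK\tau^3)$. This includes the codebooks, labels, words and streams. By Pinsker's inequality, the total variation distance and the probability of an unfinished schedule add up to at most $1/4000$.

**One trial.** Work in the ideal process, and fix a group and a time $t$. Let $\mathcal E_z$ and $\mathcal O_z$ be the events of Lemma 5 for arm $z$. Call $z$ the *winner* if $\mathcal E_z$ holds and $\mathcal O_{z'}$ fails for every other arm $z'$ of the group. There is at most one winner. By independence of the arms, a winner exists with probability at least
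$$G\cdot\frac q{60}\,(1-2qG)\ge\frac1{960}.$$

Let $\mathcal F$ be generated by the codebooks, the streams of other groups, the first $(t+1)W$ entries of this group's streams, and all auxiliary randomness. The agent's behavior up to the end of the trial is determined by $\mathcal F$. So is the set of at most $L$ removed arms. By independence and claim 3 of Lemma 5, $\Pr[\mathcal E_z\mid\mathcal F]\le C_3q$ for each arm of the group. Hence a winner is removed with probability at most $LC_3q\le1/2000$.

It follows that a winner exists and stays listed with probability at least $1/2000$. In the real process, with probability at least $1/4000$, this happens and the trial ends by episode $K$.

On that event, at least $(L-1)W$ counted pulls go to other arms. By (13) and (14), each has regret at least $\frac{H'}4(0.99-0.51)\tau\ge H\tau/20$. Summing over all trials,
$$\mathbb E[\mathrm{regret}(K)]\gtrsim\frac MG\cdot T\cdot LW\cdot H\tau\gtrsim H\tau K\gtrsim H\sqrt{MTK}\gtrsim\sqrt{\rho H^2SAK}.\qquad∎$$

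## C Proof of Theorem 3

**The instance.** Use the MDP of Appendix B.2 with $G=J=1$ and $b=\lfloor d/10\rfloor\le M/2$. It fits within $S$ states and $d$ objectives. Set $\tau^2=c_1bM/K$ for a small constant $c_1$, and let $\lambda=\frac12\log\frac{1+\tau}{1-\tau}$.

Each arm $z$ has an independent uniform word $s_z$. It returns $(\epsilon,i)$ with probability $(1+\tau\epsilon s_{z,i})/(2b)$. A preference stores one word $v$, and all its address coordinates are zero. Arm $z$ then has value $\frac{H'}4(3+\tau\langle v,s_z\rangle/b)$.

**The customer rule.** There are $b$ phases of $n=\lfloor K/b\rfloor$ episodes. At the start of a phase, choose a *target* $z^*$ uniformly among the unused arms, meaning those that have not been targets before.

Let $\mathcal F$ contain the history and the identities and words of earlier targets. Given $\mathcal F$, the signs $s_{z,i}$ of unused arms are independent. Their means are $m_{z,i}=\tanh(\lambda X_{z,i})$, where $X_{z,i}$ is the sum of the signs observed at arm $z$ with index $i$.

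Independently for each $i$, couple $v_i$ with $s_{z^*,i}$ so that, given $(\mathcal F,z^*)$, the sign $v_i$ is uniform and differs from $s_{z^*,i}$ with probability $|m_{z^*,i}|/2$. Use $v$ throughout the phase. Given $\mathcal F$, the word $v$ and the target are then independent and uniform.

**Regret in one phase.** We may assume that the agent is deterministic. Each of the following three events has probability at least $0.9$.

*The target has $\langle v,s_{z^*}\rangle\ge3b/4$.* Reveal each target and its word upon selection, and freeze its values $m_{z,i}$ just before that. In this filtration the $m_{z,i}$ are martingales starting at zero. An episode moves at most one of them, by at most $\lambda$. So $\mathbb E\sum_{z,i}m_{z,i}^2\le\lambda^2K$. At least $M/2$ arms are unused, which gives
$$\mathbb E\,\frac1b\sum_i|m_{z^*,i}|\le\sqrt{\frac{2\lambda^2K}{Mb}}\le2\sqrt{c_1}.$$
Markov's inequality proves the claim.

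*Every other arm has $\langle v,s_z\rangle\le b/2$.* Given $(\mathcal F,z^*)$, the word $v$ is uniform and independent of the other arms' words. The failure probability is at most $Me^{-b/8}$.

*The target is pulled at most $n/2$ times.* Condition on $(\mathcal F,v)$. Let $Q_z$ be the law of the phase given $z^*=z$. Let $Q_0$ be its law when all unused words are drawn from their posterior given $\mathcal F$ alone. The two experiments differ only in the distribution of $s_z$.

Let $n_z$ count the pulls of $z$ in the phase. One pull has KL divergence at most $3\tau^2$ between any two words. By convexity and the chain rule, $\mathrm{KL}(Q_0\|Q_z)\le3\tau^2\,\mathbb E_{Q_0}n_z$. At most one arm has $n_z>n/2$. Averaging Pinsker's inequality over the unused arms gives
$$\Pr[n_{z^*}>n/2]\le\frac2M+\sqrt{\frac{3\tau^2n}M}\le0.1.$$

All three events hold with probability at least $0.7$. In that case, at least $n/2$ episodes of the phase have regret at least $H'\tau/16$. Summing over the phases gives
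$$\mathbb E[\mathrm{regret}(K)]\gtrsim H\tau K\gtrsim\sqrt{dH^2SAK}.\qquad∎$$
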